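# Consensus in Rewired Hierarchical and Sierpiński Graphs: Convergence Speed Versus Delay Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical graphs and Sierpiński graphs both grow by taking $k\ge3$ copies of the current graph and joining each pair of copies by one edge. The first family reaches consensus faster, while the second tolerates longer delays. We ask whether this recursion forces the trade-off. Every graph it produces with $N=k^n$ vertices has algebraic connectivity at most $k^2/N$, and we call the worst loss factor over the first $n$ iterations the slowdown. Suppose first that every iteration is a hierarchical product with a freely chosen root, and that the largest Laplacian eigenvalue may not exceed $\Lambda\ge4k$. For fixed $k$, the least slowdown is then $\Theta(1+\log\log^*N/\log\Lambda)$, where $\log^*$ is the iterated logarithm. For arbitrary endpoints, we construct one growing family with largest eigenvalue at most $k+3$ and slowdown $1+O(k^{-3/4})$, and we show that the exponent $3/4$ is optimal. For sufficiently large $k$ and all $n\ge2$, this family outperforms the hierarchical graphs in convergence speed, delay robustness, and both orders of coherence.

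**Index Terms**—Consensus, hierarchical product, Sierpiński graph, algebraic connectivity, delay robustness, network coherence.

## I. Introduction

Consensus protocols allow agents that communicate only with their neighbors to agree on a common value. They are used in load balancing, clock synchronization and vehicle formation. Three standard criteria for such a protocol are its speed, its tolerance of delay and its sensitivity to noise. All three can be read from the Laplacian spectrum of the network [1], [2].

Qi, Zhang, Yi and Li [3] evaluated these criteria for the hierarchical graphs $\mathcal H(n,k)$ [4] and the Sierpiński graphs $\mathcal S(n,k)$ [5], which have equal order and size. Hierarchical graphs converge faster, but their delay margin tends to zero. Sierpiński graphs have a constant delay margin, but are slower by a power of the network order.

The two families also obey the same recursion: take $k$ copies of the current graph and join every two copies by one edge. They differ only in the endpoints of these edges. It is therefore natural to ask whether some choice of endpoints combines the advantages of both.

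In this paper, we show that the answer depends on whether the edges must meet at a common root. If they must, then no infinite family with a delay margin bounded away from zero keeps up with the hierarchical graphs at all iterations. We determine the unavoidable loss up to a factor depending on $k$ (Theorem 4.3). Without that restriction, a single family is close to optimal for all the criteria among the graphs produced by the recursion (Theorems 5.3 and 5.5). For large $k$, even the order of its remaining loss in speed cannot be improved (Theorem 5.4).

## II. Consensus Problems in a Graph

### A. Matrix theory

Let $G$ be a connected graph on $N$ vertices. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we put $\mathcal E(f)=f^\top Lf$. Deleting edges does not increase any eigenvalue, and $\lambda_N$ is at least the maximum degree plus one [6].

We write $|b|$ for the Euclidean norm, $\delta_x$ for the unit mass at $x$, and $u_X$ for the uniform distribution on $X$. For a zero-sum vector $b$, let $\|b\|^2=b^\top L^+b$, where $L^+$ is the pseudoinverse. Then $1/\lambda_2=\max_b\|b\|^2/|b|^2$, and $\|\delta_x-\delta_y\|^2$ is the effective resistance between $x$ and $y$. We use three standard facts [7].

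- **(F1)** $\|b\|^2$ is the least energy of a flow with divergence $b$ (Thomson's principle). In particular, it does not increase in a connected supergraph.
- **(F2)** If zero-sum vectors $b_i$ are supported on edge-disjoint connected subgraphs, then $\|\sum b_i\|^2\le\sum\|b_i\|^2$, where each $b_i$ is measured in its own subgraph.
- **(F3)** $\|b\|^2\ge2b^\top f-\mathcal E(f)$ for every $f$.

Logarithms have base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1. Implied constants are absolute unless they carry the subscript $k$.

### B. Consensus problems

The protocol $\dot x=-Lx$ converges at rate $\lambda_2$. With a uniform delay, it converges exactly when the delay is below $\pi/(2\lambda_N)$ [1]. Under white noise, the steady-state variances of the first-order and second-order protocols are the coherences [2], [8]

$$H_1=\frac1{2N}\sum_{j\ge2}\lambda_j^{-1},\qquad H_2=\frac1{2N}\sum_{j\ge2}\lambda_j^{-2}.$$

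A good network thus has large $\lambda_2$ and small $\lambda_N$, $H_1$ and $H_2$.

### C. Related work

For fixed $k$, the results of [3] give $\lambda_2\asymp1/N$, $\lambda_N\asymp\log N$, $H_1\asymp\log N$ and $H_2\asymp N$ for $\mathcal H(n,k)$. For $\mathcal S(n,k)$ they give $\lambda_N=k+2$ when $n\ge2$, and the other three quantities are polynomially worse.

Patterson and Bamieh studied coherence in fractal trees [8]. Later constructions improve coherence by means of large degrees [9]. Liao, Maama and Aziz-Alaoui [10] obtained $\lambda_2=1$ at the cost of $\lambda_N=N$, and again observed a trade-off between speed and delay. Bounded-degree expanders avoid the trade-off, but their cuts are too large for them to arise from our recursion.

The closest construction is the truncated hierarchical product of Bapat *et al.* [11]. It achieves bounded degree by replacing one of the $k$ copies with a single vertex, which changes the recursion. The spectral gap of a single product or gluing is analyzed in [12]–[14]. To our knowledge, the optimization of the endpoints over all iterations has not been studied.

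## III. Network Construction and Properties

### A. Wirings

Fix $k\ge3$. Vertices are words over $\mathbb Z_k$, and $xi$ denotes the vertex $x$ of copy $i$.

**Definition 3.1.** A *wiring* is a sequence $(G_n)_{n\ge0}$ in which $G_0$ is a single vertex. The graph $G_{n+1}$ consists of $k$ copies of $G_n$ and, for each pair $i\ne j$, one edge from $p_{ij}i$ to $p_{ji}j$. The *ports* $p_{ij}\in V(G_n)$ are arbitrary and may depend on $n$. The new edges have *level* $n+1$. The *slowdown* of the wiring is

$$\xi_n=\max_{1\le m\le n}\frac{k^{2-m}}{\lambda_2(G_m)}.$$

Every $G_n$ has $N=k^n$ vertices and $(k^{n+1}-k)/2$ edges. The choice $p_{ij}=0^n$ gives $\mathcal H(n,k)$, and $p_{ij}=j^n$ gives $\mathcal S(n,k)$. The $k^{n-m}$ copies of $G_m$ in $G_n$ are its *$m$-cells*. We identify $G_n$ with copy 0 of $G_{n+1}$, so words are padded with zeros when needed.

**Lemma 3.2.** *Every wiring satisfies, for $n\ge1$,*

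$$\frac{k^{2-n}}{\xi_n}\le\lambda_2(G_n)\le k^{2-n},$$

$$\Big(1-\frac1k\Big)^2\frac n{2k}\le H_1(G_n)\le\xi_n\frac n{2k},\qquad\Big(1-\frac1k\Big)\frac N{2k^3}\le H_2(G_n)\le\xi_n^2\frac N{2k^3}.$$

*Moreover, $\lambda_N(G_n)\ge k+2$ for $n\ge2$.*

*Proof.* The zero-sum functions that are constant on the $(n-1)$-cells form a space of dimension $k-1$, on which the Rayleigh quotient equals $k^{2-n}$. Hence $\lambda_2,\dots,\lambda_k\le k^{2-n}$. This also gives the lower bound on $H_2$.

Deleting the edges of level above $m$ shows that $\lambda_j(G_n)\ge\lambda_2(G_m)\ge k^{2-m}/\xi_n$ for $k^{n-m}<j\le k^{n-m+1}$. Summation gives the upper bounds on $H_1$ and $H_2$.

On the space of functions constant on the $(m-1)$-cells, $\mathcal E$ has trace $k(k^{n-m+1}-1)/k^{m-1}\le k^{n-2m+3}$. The functions in this space that sum to zero on each $m$-cell form a subspace of dimension $D=(k-1)k^{n-m}$. A zero-sum unit vector $f$ has $\|f\|^2\ge1/\mathcal E(f)$. Thus the trace of $L^+$ on this subspace is at least $D^2/k^{n-2m+3}=(k-1)^2k^{n-3}$. The subspaces for $m=1,\dots,n$ are orthogonal, which gives the lower bound on $H_1$.

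Finally, either $G_2$ has a vertex of degree at least $k+1$, or the ports in each copy are distinct and $G_2\cong\mathcal S(2,k)$. In both cases $G_2$, and hence $G_n$, has an eigenvalue at least $k+2$. ∎

### B. Rooted wirings

A wiring is *rooted* if, for each $m$, all ports in $G_m$ equal one vertex $x_m$. Then $G_{m+1}$ is the hierarchical product [4] of $K_k$ with $G_m$ rooted at $x_m$. The hierarchical graphs are the case in which the root never moves.

Each $t$-cell contains one *$t$-clique*, a copy of $K_k$ formed by its edges of level $t$. These edges change the $t$-th digit of words with prefix $x_{t-1}$. Every cycle lies within one such clique. Consequently, two vertices are joined by a unique chordless path. This path is their geodesic, and it lies in every connected vertex set containing both.

Let $d_t(v)$ be the distance from $v$ to the $t$-clique of its $t$-cell. It depends only on the first $t$ digits of $v$. We describe $G_n$ by two parameters.

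- The *step* is $s=\max_{1\le t<n}d_t(x_t)$, with $s=0$ if $n=1$.
- The *height* $h$ is the largest number of cliques at a vertex. Equivalently, it is the largest number of the words $x_0,\dots,x_{n-1}$ that are prefixes of a single word.

A clique $K$ contributes at most $k\sum_{v\in K}f(v)^2$ to $\mathcal E(f)$. Therefore

$$(k-1)h+1\le\lambda_N(G_n)\le kh.\tag{1}$$

### C. The hybrid wiring

The next construction keeps about $\sqrt k$ ports close together, as in $\mathcal H(n,k)$. It spreads the others over different cells, as in $\mathcal S(n,k)$. The single hub vertex of $\mathcal H(n,k)$ is replaced by a growing set of vertices with small mutual resistances.

Call a vertex *free* if it meets no edge of level at least 2. Build $G_2$ with $p_{ij}=j$, except that $p_{02}=1$. Its free vertices are the $k$ words $ii$ and the word $20$. For $n\ge2$, we choose distinct free vertices $q_1,\dots,q_{k-1}$ of $G_n$ and set

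$$p_{ij}=q_{j-i},$$

with indices modulo $k$. Then $xi$ is free in $G_{n+1}$ exactly when $x$ is free in $G_n$ and is not a port. Thus $G_n$ has $k+k^{n-2}$ free vertices.

For $2\le n\le8$, let $q_d$ be any free vertex with last digit $d$. From $G_9$ onward the construction runs in phases. A phase starts at some $G_m$ with a *hub* $X$, which is a set of at least $k^6$ free vertices with last digit 0. The first hub consists of all $k^6+1$ such vertices of $G_9$.

Put $a=\lfloor\sqrt k\rfloor\le k-2$ and $r=\lfloor\sqrt{|X|}\rfloor\ge k^3$. Choose an $r$-subset $Q\subset X$ minimizing $\|u_Q-u_X\|$ in $G_m$. Choose $P$ with $Q\subset P\subset X$ and $|P|=kr$, and let $Y=X\setminus P$. The phase has $r+1$ iterations, with ports chosen as follows.

1. In the opening iteration, take $q_1,\dots,q_a$ and $q_{k-1}$ from $P\setminus Q$.
2. Then perform one iteration for each $z\in Q$. In it, $q_1$ and $q_{k-1}$ are the vertices $z0$ and $z1$ of $G_{m+1}$, and $q_2,\dots,q_a$ are unused vertices of $P\setminus Q$.
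3. In every iteration $G_n\to G_{n+1}$, put $q_d=yd$ for $a<d<k-1$. Here $y$ is a vertex of $Y$, regarded as a vertex of $G_{n-1}$. An opening iteration uses the set $Y$ of the preceding phase, or $X$ itself when $n=9$.

The next hub is $X'=Y0\cup Y1$, where $Y0$ and $Y1$ are the copies of $Y$ in copies 0 and 1 of $G_{m+1}$.

The ports in rule 3 are free because $y0$ is free. Their last digits are distinct and at least 2, so they avoid each other, the other ports and $X'$. Hence $X'$ is still free at the end of the phase. Since $|P|/|X|\le k/r\le1/9$, we have $|X'|\ge\frac{16}9|X|$, and the construction continues indefinitely. We call it the *hybrid wiring*.

## IV. Consensus Algorithms in Rooted Wirings

### A. Spectra of Laplacian matrix

By (1), the height controls $\lambda_N$. We first show that the step controls the slowdown, and then that the two parameters cannot both be small.

**Lemma 4.1.** *Every rooted wiring satisfies $s+1\le\xi_n\le6k^2(s+1)$.*

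*Proof.* Since $\xi_1=1$, we may assume $n\ge2$. Let $1\le m<n$ and $d=d_m(x_m)$. In $G_m$, mark the $m$-clique and the $d$ cliques traversed by the geodesic from $x_m$ to it. Let $f(v)$ count the marked cliques traversed by the geodesic from $x_m$ to $v$.

Then $f(x_m)=0$ and $\mathcal E(f)=(k-1)(d+1)$, and $f=d+1$ on $(k-1)k^{m-1}$ vertices. Put $f$ on copy 0 of $G_{m+1}$, $-f$ on copy 1, and zero elsewhere. This gives $\lambda_2(G_{m+1})\le k^{1-m}/(d+1)$, which proves the lower bound.

For the upper bound, let $f$ be a function on $G_m$, where $m\le n$. For $0\le t<m$, let $z_t(v)$ be the copy of $x_t$ in the $t$-cell of $v$, so that $z_0(v)=v$. Let $z_m(v)=z$ be a fixed vertex of the $m$-clique. The vertices $z_{t-1}(v)$ and $z_t(v)$ are joined within the $t$-cell by at most $s+1$ edges. By the Cauchy–Schwarz inequality,

$$\sum_v\big(f(z_{t-1}(v))-f(z_t(v))\big)^2\le(s+1)k^t\mathcal E(f).$$

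The triangle inequality now gives

$$|f-f(z)\mathbf 1|^2\le(s+1)\Big(\sum_{t=1}^mk^{t/2}\Big)^2\mathcal E(f)\le6(s+1)k^m\mathcal E(f).$$

Hence $1/\lambda_2(G_m)\le6(s+1)k^m$. ∎

**Lemma 4.2.** *Every rooted wiring satisfies $\log^*N\le4(kh)^{s+1}$.*

*Proof.* Put $B=kh$ and $J=B^{s+1}$. A ball of radius $r$ has at most $B^r$ vertices and meets at most $B^{r+1}$ cliques. Hence every vertex $v$ satisfies

$$\#\{t:d_t(v)\le r\}\le B^{r+1}.\tag{2}$$

Say that level $t$ *visits* $v$ if $d_t(v)\le s$. For $1\le m\le n$, the *load* of a vertex of $G_m$ is the number of levels $t\le m$ that visit it. Level 1 visits every vertex, so by (2) all loads lie in $[1,J]$. We need two observations.

(a) For $t\le m$, the vertices of $G_m$ visited by some level in $[t,m]$ form a connected set. Indeed, the vertices visited by $m$ form a connected set containing the $m$-clique. If $t<m$, we add $k$ copies of the corresponding set for $G_{m-1}$. Each is connected by induction, and contains a copy of $x_{m-1}$, which lies in the $m$-clique.

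(b) Truncating words to their first $t$ digits maps walks in $G_m$ to walks in $G_t$, if pauses are allowed.

Call a vertex $v$ of $G_m$ *$j$-light* if some walk from $v$ ends at a vertex visited by $m$, and all vertices before the last have load at most $j$. Let $r_j$ be the largest value of $d_m(v)$ over all $m\le n$ and all $j$-light $v$. Then $r_0\le s$. We claim that

$$r_j\le s+(2s+2)B^{r_{j-1}+1}.\tag{3}$$

Let $y_0,\dots,y_r$ be a shortest walk showing that $y_0\in V(G_m)$ is $j$-light. It is a chordless path, and hence a geodesic. Assume $r\ge1$, and let $t_i$ be the last level that visits $y_i$. Since $t_r=m$, observation (a) shows that every vertex between $y_i$ and $y_r$ is visited by a level in $[t_i,m]$. Thus $t_0\le t_1\le\dots\le t_r$.

An edge of level $t'$ has both ends visited by $t'$. Therefore the consecutive vertices with $t_i=t$ lie in one $t$-cell, within distance $s$ of its clique. Since they lie on a geodesic, there are at most $2s+2$ of them.

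Now let $t$ occur among $t_0,\dots,t_{r-1}$, and let $i\le r-1$ be its last occurrence in this list. Truncate the walk $y_{r-1},y_{r-2},\dots,y_i$ to $G_t$. Its last vertex is visited by $t$. Each earlier vertex loses a visit from a level above $t$, so its load drops to at most $j-1$. Hence $d_t(y_{r-1})\le r_{j-1}$. By (2), at most $B^{r_{j-1}+1}$ values of $t$ occur. This bounds $r$ and proves (3).

Put $R_j=\max(r_j,J)$, so that $R_0=J$. Since $J\ge3(s+1)$ and $J\ge B\ge3$, inequality (3) gives

$$R_j\le R_{j-1}^{\,R_{j-1}+2}\le2^{2^{R_{j-1}}}.$$

Every vertex of $G_n$ is $J$-light, so $N\le B^{r_J+1}\le2^{2^{R_J}}$. Therefore $\log^*N\le2J+2+\log^*J\le4J$. ∎

### B. Convergence speed and delay robustness

**Theorem 4.3.** *Let $k\ge3$ and $n\ge1$. Every rooted wiring satisfies*

$$\xi_n\log\lambda_N(G_n)\ge\tfrac14\log\log^*N.\tag{4}$$

*For $\Lambda\ge4k$, the minimum of $\xi_n$ over rooted wirings with $\lambda_N(G_n)\le\Lambda$ is*

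$$\Theta_k\Big(1+\frac{\log\log^*N}{\log\Lambda}\Big).$$

*Proof.* By (1), $kh\le\lambda_N^2$. Lemmas 4.1 and 4.2 give

$$\log\log^*N\le2+2\xi_n\log\lambda_N\le4\xi_n\log\lambda_N.$$

Together with $\xi_n\ge1$, this proves both lower bounds.

For the upper bound we use a theorem of Sekanina and Karaganis [15]. The vertices of a finite connected graph can be listed without repetition, starting anywhere, so that consecutive vertices are at distance at most 3. Call such a list a *tour*.

We first define an auxiliary rooted wiring $G'$ with roots $x'_m$. Put $m_0=0$ and $m_{p+1}=m_p+k^{m_p}$. In *round* $p$, the roots $x'_m$ with $m_p\le m<m_{p+1}$ follow a tour of $G'_{m_p}$, padded with zeros. For $p\ge1$, the tour starts at the preceding root. The step of $G'$ is at most 3, and a word has at most one root of each round as a prefix. Since $m_{p+1}\ge2^{m_p}$, the first $n$ roots belong to at most $\log^*N$ rounds.

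We now assign different rounds to different vertices of a base graph. Let $g=\lfloor\Lambda/k\rfloor-3\ge1$. Let $M=k^\ell$, with $\ell\ge1$, be the least such power satisfying $(g+1)^M\ge\log^*N$. Since $\log\Lambda=O_k(\log(g+1))$,

$$M=O_k(1+\log\log^*N/\log\Lambda).\tag{5}$$

Choose the roots in three stages, stopping when $G_n$ is reached.

*Stage 1.* Let $x_0$ be the empty word, and let $x_m=0^{m-1}1$ for $1\le m<\ell$. A word has at most two of these roots as prefixes.

*Stage 2.* Let $y_1,\dots,y_M$ be a tour of $G_\ell$. Use each $y_i$, padded with zeros, as the root for $g$ consecutive iterations. A word has at most $g$ of these roots as prefixes.

Put $\ell'=\ell+Mg$. Let $U\subset V(G_{\ell'})$ consist of the words $y_1w_1\cdots w_M$, where each $w_i$ has length $g$ and at most one nonzero digit. Then $|U|\ge(g+1)^M\ge\log^*N$.

Each word of $U$ can be reached from $y_M0\cdots0$ along at most $4M$ edges. To do so, set $w_M$, move the prefix to $y_{M-1}$, set $w_{M-1}$, and continue in this way. Thus any two vertices of $U$ are at distance at most $8M$.

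*Stage 3.* Choose distinct $z_p\in U$ for $0\le p<\log^*N$. Put $x_{\ell'+m}=z_px'_m$ when $m$ belongs to round $p$. A word has at most one of these roots as a prefix.

The height is at most $g+3$, so $\lambda_N\le\Lambda$ by (1). It remains to bound the step. We have $d_t(x_t)\le M$ for $t\le\ell$, $d_t(x_t)\le3$ for $\ell<t<\ell'$, and $d_{\ell'}(x_{\ell'})\le4M$.

For $t=\ell'+m$ with $m\ge1$, take a path of length at most 3 in $G'_m$ from $x'_m$ to the $m$-clique. Prefixing by a suitable $z_p$ turns each of its edges into an edge of $G_t$, and turns the $m$-clique into the $t$-clique. The gaps between these pieces are closed by at most four paths inside $\ell'$-cells, each of length at most $8M$. Hence $s\le32M+3$, and Lemma 4.1 and (5) finish the argument. ∎

Theorem 4.3 shows that the trade-off is real for hierarchical products: every infinite rooted wiring with bounded $\lambda_N$ has $\liminf N\lambda_2=0$. It is, however, much milder than $\mathcal H(n,k)$ suggests. The wiring $G'$ has $\xi_n\le24k^2$ and $\lambda_N\le k\log^*N$. By Lemma 3.2, for fixed $k$ it has the same orders of $\lambda_2$, $H_1$ and $H_2$ as $\mathcal H(n,k)$.

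## V. Consensus Algorithms in the Hybrid Wiring

### A. Spectra of Laplacian matrix

Write $\|\cdot\|_n$ for the norm in $G_n$ and $u_n$ for the uniform distribution on $G_n$. Put $\varphi_n(x)=\delta_x-u_n$. For a vector $b$ on $G_n$, let $b^i$ be its image in copy $i$ of $G_{n+1}$.

For a zero-sum vector $c\in\mathbb R^k$, we define the *standard flow* with divergence $\sum_ic_iu_n^i$. It sends $f_{ij}=(c_i-c_j)/k$ along the new edge from copy $i$ to copy $j$. Inside copy $i$, it is the least-energy flow with divergence $-\sum_jf_{ij}\varphi_n(p_{ij})$.

Its energy on the new edges is $|c|^2/k$. Let $\varepsilon_{n+1}$ be the least number such that its energy inside the copies is at most $\varepsilon_{n+1}|c|^2/k$ for all $c$. Then

$$\Big\|\sum_ic_iu_n^i\Big\|_{n+1}^2\le(1+\varepsilon_{n+1})\frac{|c|^2}k.\tag{6}$$

**Lemma 5.1.** *If $\varepsilon_m\le\varepsilon$ for all $m\le n$, then $\xi_n\le(1+\varepsilon)k/(k-1)$.*

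*Proof.* Let $1\le m<n$. Write a zero-sum vector on $G_{m+1}$ as $b=b'+\sum c_iu_m^i$, where $b'$ sums to zero on each copy. Then $|b|^2=|b'|^2+|c|^2/k^m$. By (F2), (6) and the Cauchy–Schwarz inequality,

$$\|b\|_{m+1}^2\le\big(\lambda_2(G_m)^{-1}+(1+\varepsilon)k^{m-1}\big)|b|^2.$$

Starting from $\lambda_2(G_1)=k$, we sum a geometric series. ∎

We record two estimates for $\varepsilon_n$. Consider vertices $y_dd$ of $G_n$ with distinct last digits $d$, and suppose that $\|\varphi_{n-1}(y_d)\|_{n-1}\le w$. We have $\varphi_n(y_dd)=\varphi_{n-1}(y_d)^d+(u_{n-1}^d-u_n)$. For arbitrary coefficients $c_d$, (F2) and (6) therefore give

$$\Big\|\sum_dc_d\varphi_n(y_dd)\Big\|_n\le\gamma|c|,\qquad\gamma=w+\sqrt{(1+\varepsilon_n)/k}.\tag{7}$$

Next, let $p_{ij}=q_{j-i}$. Suppose that some of the ports satisfy (7), and that the remaining $\nu$ ports have $\|\varphi_n(q_d)\|_n\le w'$. We have $\sum_{i,j}f_{ij}^2=2|c|^2/k$, and $\sum_if_{i,i+d}^2\le4|c|^2/k^2$ for each $d$. The triangle inequality yields

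$$\sqrt{\varepsilon_{n+1}}\le\sqrt2\,\gamma+2\nu w'/\sqrt k.\tag{8}$$

In the hybrid wiring, $\varepsilon_1=0$. Also $\varepsilon_2\le4/k$, because $\|b\|_1^2=|b|^2/k$ and no vertex carries more than two edges of level 2. A bounded number of applications of (7), and of (8) with $\nu=0$, now gives

$$\varepsilon_n=O(1/k),\qquad\max_x\|\varphi_n(x)\|_n=O(k^{-1/2})\qquad(n\le9).\tag{9}$$

Let $o$ be the all-zero word. The next lemma shows that the hub stays close to $o$, although its size tends to infinity.

**Lemma 5.2.** *There is $\tau=O(k^{-1/2})$ such that, whenever a phase starts at $G_m$ with hub $X$, every $x\in X$ satisfies $\|\delta_x-\delta_o\|_m\le\tau$.*

*Proof.* Let $\sigma$ be the maximum of $\|\delta_x-u_X\|_m$ over $x\in X\cup\{o\}$. Let $\sigma'$ be the corresponding quantity for the next phase.

We first use Maurey's sampling argument [16]. The vectors $\delta_x-u_X$, $x\in X$, sum to zero, so the mean inner product of two distinct ones is nonpositive. Averaging over all $r$-subsets of $X$ gives $\|u_Q-u_X\|_m^2\le\sigma^2/r$. Moreover, $|Y|(u_Y-u_X)=-|P|(u_P-u_X)$, so

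$$\|u_Y-u_X\|_m\le\frac{|P|}{|Y|}\sigma\le\frac{9k}{8r}\sigma.$$

The opening iteration joins $X0$ to $X1$ by an edge. For $z\in Q$, the resistance between $z0$ and $z1$ in $G_{m+1}$ is therefore at most $8\sigma^2+1$.

In the iteration belonging to $z$, the port $q_1$ of copy $i$ is joined to the port $q_{k-1}$ of copy $i+1$ for every $i$. These $k$ edges, together with copies $1,\dots,k-1$, connect $z0$ to $z1$ without using any edge of copy 0. This connection has resistance at most $k(8\sigma^2+2)$. The $r$ connections created during the phase are edge-disjoint from each other and from $G_{m+1}$.

Apply (F2) at the end of the phase to

$$u_X^0-u_X^1=(u_X-u_Q)^0+\frac1r\sum_{z\in Q}(\delta_{z0}-\delta_{z1})+(u_Q-u_X)^1.$$

We obtain

$$\|u_X^0-u_X^1\|^2\le\frac{2\sigma^2+k(8\sigma^2+2)}r\le\frac{9k}r(1+\sigma)^2.$$

Since $u_{X'}=(u_Y^0+u_Y^1)/2$ and $\sqrt{k/r}\le1/3$, it follows for $i=0,1$ that

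$$\|u_X^i-u_{X'}\|\le\frac32\sqrt{\frac kr}(1+\sigma)+\frac{9k}{8r}\sigma\le2\sqrt{\frac kr}(1+\sigma).$$

Thus $1+\sigma'\le(1+\sigma)(1+2\sqrt{k/r})$. In phase $p=0,1,\dots$ we have $r\ge\lfloor k^3(4/3)^p\rfloor$, so the product of these factors over all phases is $1+O(1/k)$. By (9), the initial value of $\sigma$ is $O(k^{-1/2})$. Hence $\tau=2\sup\sigma$ has the required order. ∎

By (9), we may enlarge $\tau$ so that the vertex $y$ in rule 3 always satisfies $\|\delta_y-\delta_o\|_{n-1}\le\tau$, including when $n=9$.

### B. Convergence speed and delay robustness

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $k\ge3$ and $n\ge1$, the hybrid wiring has maximum degree at most $k+1$ and satisfies*

$$\lambda_N(G_n)\le k+3,\qquad\xi_n\le1+Ck^{-3/4}.$$

*Proof.* The edges of level 1 form disjoint copies of $K_k$. All other edges form disjoint paths with at most two edges. The Laplacians of these two subgraphs have norms $k$ and at most 3. This proves the bounds on the degree and on $\lambda_N$.

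By Lemma 5.1, it remains to show that $\varepsilon_n=O(k^{-3/4})$ uniformly in $n$. Put $w_n=\|\varphi_n(o)\|_n$.

*Large $k$.* Let $W=4k^{-3/8}$. We prove by induction that $w_n\le W$ and $\sqrt{\varepsilon_n}\le25W$. For $k$ above an absolute constant, this holds for $n\le9$ by (9), and also $\tau\le W\le1/25$. Assume the claim up to some $n\ge9$.

We first bound the ports. Lemma 5.2 gives $\|\varphi_n(q)\|_n\le2W$ for the ports taken from the hub. The ports of rule 3 satisfy (7) with $\gamma\le3W$. A port $z1$ in a phase starting at $G_m$ satisfies

$$\delta_{z1}-\delta_o=\varphi_m(z)^1+(u_m^1-u_m^0)-\varphi_m(o)^0.$$

This vector has norm at most $2W+2/\sqrt k+W\le4W$. So every port has $\|\varphi_n(q)\|_n\le5W$. Now (8), with $\nu=a+1\le2\sqrt k$, gives $\sqrt{\varepsilon_{n+1}}\le25W$.

To bound $w_{n+1}$, put $t=k^{-1/4}$. Define a probability vector by $\alpha_0=1-t$, $\alpha_1=\dots=\alpha_a=t/a$, and $\alpha_i=0$ otherwise.

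We construct a flow with divergence $\delta_o-\sum\alpha_iu_n^i$. Send $t/a$ from copy 0 to each copy $d=1,\dots,a$ along the new edge. Complete the flow inside the copies with least energy. The divergence required in copy 0 is

$$(1-t)\varphi_n(o)+\frac ta\sum_{d=1}^a(\delta_o-\delta_{q_d}),$$

and in copy $d$ it is $(t/a)\varphi_n(q_{k-d})$.

Add the standard flow for $c_i=\alpha_i-1/k$, for which $|c|\le1$. The sum has divergence $\varphi_{n+1}(o)$. Its energy on the new edges is at most

$$t^2/a+2t/k+1/k\le5/k.$$

The square root of its energy inside the copies is at most

$$(1-t)W+t\tau+\frac{5tW}{\sqrt a}+\frac{25W}{\sqrt k}\le\Big(1-\frac t2\Big)W.$$

The last inequality holds for large $k$, because $\tau/W$, $1/\sqrt a$ and $1/(t\sqrt k)$ tend to zero. Since $tW^2/2=8/k$, (F1) gives $w_{n+1}^2\le(1-t/2)W^2+5/k\le W^2$. This closes the induction.

*Bounded $k$.* Finitely many values of $k$ remain, and for each it suffices to bound $\varepsilon_n$ independently of $n$. Let $n\ge9$. By Lemma 5.2 and its proof, the ports $q_1,\dots,q_a,q_{k-1}$ are at bounded resistance from $o$. The edges between consecutive copies then give $\|\delta_{o0}-\delta_{oi}\|_{n+1}=O_k(1)$ for every $i$. From

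$$\varphi_{n+1}(o)=\frac1k\sum_i(\delta_{o0}-\delta_{oi})+\frac1k\sum_i\varphi_n(o)^i$$

we obtain $w_{n+1}\le O_k(1)+w_n/\sqrt k$. Hence $w_n$ is bounded.

A port $yd$ of rule 3 satisfies $\|\delta_{yd}-\delta_{od}\|_n\le\tau$, so it too is at bounded resistance from $o$. All ports therefore have $\|\varphi_n(q)\|_n=O_k(1)$. Inequality (8), with $\nu=k-1$ and $\gamma=0$, bounds $\varepsilon_{n+1}$. ∎

For large $k$, the error term in Theorem 5.3 has the best possible order, even if degrees and delays are disregarded.

**Theorem 5.4.** *For all sufficiently large $k$, every wiring satisfies*

$$\lambda_2(G_n)<\big(1-\tfrac14k^{-3/4}\big)k^{2-n}$$

*for infinitely many $n$.*

*Proof.* Let $\eta=k^{-3/4}/4$, and suppose that $\lambda_2(G_n)\ge(1-\eta)k^{2-n}$ for all $n\ge n_1\ge1$. Put $\rho_n=\min_x\|\varphi_n(x)\|_n^2>0$. We show that $\rho_n$ stays bounded and yet increases by a fixed amount at each iteration. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in $n$ and in the wiring.

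Fix $n\ge n_1$. If a function $F$ on $G_{n+1}$ has mean $F_i$ on copy $i$, the assumption gives

$$\mathcal E(F)\ge(1-\eta)\sum_{i<j}(F_i-F_j)^2.\tag{10}$$

Let $0<\rho\le\min(\rho_n,2\eta)$. For $x\in V(G_n)$, put $\psi=L^+\varphi_n(x)$. Since $L\psi<0$ away from $x$, the function $\psi$ attains its maximum at $x$. Also $\psi(x)=\mathcal E(\psi)\ge\rho$ and $|\psi|^2\le\psi(x)/\lambda_2$. Thus $g_x=\max(\psi,0)/\psi(x)$ and its mean $\bar g_x$ satisfy

$$0\le g_x\le1=g_x(x),\qquad\mathcal E(g_x)\le\frac1\rho,\qquad\bar g_x\le\frac2{k\sqrt\rho}.$$

First, fix $i$ and put $S=\sum_{j\ne i}g_x(p_{ij})$ and $t=\sqrt{\eta k\rho}<1$. Apply (10) to the function equal to $1-tg_x$ on copy $i$ and zero elsewhere. This gives

$$t^2/\rho+k-1-tS\ge(k-1)(1-\eta-2t\bar g_x).$$

Consequently, for large $k$,

$$S\le2\sqrt{\eta k/\rho}+4/\sqrt\rho\le3\sqrt{\eta k/\rho}.\tag{11}$$

Second, suppose that $\rho_n\ge2\eta$, and take $\rho=2\eta$. Let $F=1$ on copy 0, and $F=\rho g_{p_{j0}}$ on each copy $j\ne0$. The new edges at copy 0 contribute $(k-1)(1-\rho)^2$ to $\mathcal E(F)$. The interiors of the copies contribute at most $(k-1)\rho$. By (11), the other new edges contribute at most $3(k-1)\rho^2\sqrt k$. Hence (10) gives

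$$(1-\rho)^2+\rho+3\rho^2\sqrt k\ge1-\eta-4\sqrt\rho/k.$$

The left side is $1-2\eta+o(\eta)$ and the right side is $1-\eta-o(\eta)$, a contradiction. Thus $\rho_n<2\eta$ for every $n\ge n_1$.

Finally, take $\rho=\rho_n$ and any vertex $xi$ of $G_{n+1}$. Let $F=\rho g_x+1/k$ on copy $i$ and zero elsewhere. Then

$$\varphi_{n+1}(xi)^\top F=\rho+\frac{1-o(1)}k,\qquad\mathcal E(F)\le\rho+\rho^2S+\frac{2\rho S+1}k.$$

By (11), $\rho S=o(1)$ and $\rho^2S\le6\sqrt2\,\eta^2\sqrt k<0.54/k$. Now (F3) gives $\rho_{n+1}\ge\rho_n+1/(3k)$ for large $k$. This cannot hold for all $n\ge n_1$, because $\rho_n<2\eta$. ∎

### C. First-order and second-order coherence

**Theorem 5.5.** *For all $k\ge3$ and $n\ge1$, the hybrid wiring satisfies*

$$H_1(G_n)\le\big(1+O(k^{-3/4})\big)\frac{\log_kN}{2k},\qquad H_2(G_n)\le\big(1+O(k^{-3/4})\big)\frac N{2k^3}.$$

*Each coherence is within a factor $1+O(k^{-3/4})$ of its minimum over all wirings with the same $n$ and $k$.*

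*Proof.* Insert the bound of Theorem 5.3 into the upper bounds of Lemma 3.2, and compare with the lower bounds there. ∎

### D. Analysis

For every fixed $k\ge3$, the hybrid graphs have $\lambda_2\asymp1/N$, $H_1\asymp\log N$ and $H_2\asymp N$, as the hierarchical graphs do. For $n\ge2$, their delay margin is at least $(k+2)/(k+3)$ times that of the Sierpiński graphs, which is optimal by Lemma 3.2.

For large $k$, the constants improve as well. By [3, Sec. IV], $\lambda_2(\mathcal H(n,k))$ has multiplicity at least $k-1$. It is the smaller root of $\lambda^2-(k+\mu)\lambda+\mu$, where $\mu=\lambda_2(\mathcal H(n-1,k))$. The larger root exceeds $k$, so the smaller is below $\mu/k$. Since $\lambda_2(\mathcal H(2,k))=k-\sqrt{k^2-k}<0.56$, we obtain, for $n\ge2$,

$$\lambda_2(\mathcal H(n,k))<0.56\,k^{2-n},\qquad H_2(\mathcal H(n,k))>3\Big(1-\frac1k\Big)\frac N{2k^3}.$$

The estimate $\lambda_2\approx k^{2-n}$ in [3] should therefore be read as an order of magnitude.

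The exact formula for $H_1$ in [3], together with (1), also gives, for $n\ge2$,

$$H_1(\mathcal H(n,k))=\frac{(2n-1)k^n-2nk^{n-1}+1}{2k^{n+1}}\ge\Big(\frac32-\frac2k\Big)\frac n{2k},\qquad\lambda_N(\mathcal H(n,k))\ge2k-1.$$

Hence, for all sufficiently large $k$ and all $n\ge2$, the hybrid graph is strictly better than $\mathcal H(n,k)$ in all four quantities. We have not optimized the threshold on $k$, and we do not claim this strict comparison for small $k$.

## VI. Conclusion

We studied the networks that share the recursion of the hierarchical and Sierpiński graphs. When the copies are joined at a common root, a fixed bound $\Lambda\ge4k$ on the largest eigenvalue costs a factor of order $\log\log^*N$ in convergence speed at some iteration. When the endpoints are unrestricted, later iterations can create parallel connections between earlier cells. A growing set of low-degree vertices can then act as a single hub, and speed, delay robustness and coherence are simultaneously close to their optima.

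The proof of Lemma 4.2 uses the fact that all copies have the same root. We do not know whether an obstruction remains when each copy has a single port but the ports differ between copies.

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, pp. 1520–1533, 2004.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, pp. 2235–2249, 2012.

[3] Y. Qi, Z. Zhang, Y. Yi, and H. Li, "Consensus in self-similar hierarchical graphs and Sierpiński graphs: Convergence speed, delay robustness, and coherence," *IEEE Trans. Cybern.*, vol. 49, pp. 592–603, 2019; arXiv:1712.06496.

[4] L. Barrière, F. Comellas, C. Dalfó, and M. A. Fiol, "The hierarchical product of graphs," *Discrete Appl. Math.*, vol. 157, pp. 36–48, 2009.

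[5] S. Klavžar and U. Milutinović, "Graphs $S(n,k)$ and a variant of the Tower of Hanoi problem," *Czech. Math. J.*, vol. 47, pp. 95–104, 1997.

[6] A. E. Brouwer and W. H. Haemers, *Spectra of Graphs*. Springer, 2012.

[7] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[8] S. Patterson and B. Bamieh, "Consensus and coherence in fractal networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 338–348, 2014.

[9] Y. Yi, Z. Zhang, and S. Patterson, "Scale-free loopy structure is resistant to noise in consensus dynamics in complex networks," arXiv:1801.00535.

[10] Y. Liao, M. Maama, and M. A. Aziz-Alaoui, "Consensus dynamics and coherence in hierarchical small-world networks," arXiv:2302.02590.

[11] A. Bapat, Z. Eldredge, J. R. Garrison, A. Deshpande, F. T. Chong, and A. V. Gorshkov, "Unitary entanglement construction in hierarchical networks," arXiv:1808.07876.

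[12] P. S. Skardal, "Diffusion dynamics and synchronizability of hierarchical products of networks," arXiv:1704.02834.

[13] L. Grimaldi, A. Gabrielli, and P. Villegas, "The Fiedler dimension of networks of networks: From fractal to small-world architectures," arXiv:2610.11909.

[14] R. Moghadam and S. Kandel, "Effect of graph gluing on consensus in networked multi-agent systems," arXiv:2605.10558.

[15] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, pp. 295–296, 1968.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
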